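# Conditional Lower Bounds for Exact Completion of Separable Nonnegative Matrices under Uniform Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A nonnegative matrix is separable if some of its columns, the basis, generate all the others by convex combination. Such matrices can be factorised in polynomial time, and Yu, Bian, and Tao (2016) proposed using this structure to complete them from uniformly sampled entries. Assuming the randomised Exponential Time Hypothesis, we show that their conditions for basis selection cannot guarantee efficient exact completion, even if the basis indices are given and the completion is unique with probability 0.99. Suppose that on average $t$ random entries are deleted from an $n\times n$ matrix, where $t$ lies between a large constant and a small power of $n$, and the rank may be linear in $n$. Then completion takes time $n^{\Omega(t)}$ in the worst case. The entries are polynomially bounded integers, so exhaustive search matches this bound up to a constant in the exponent. At every fixed sampling ratio, time $2^{n^{\Omega(1)}}$ is needed even at rank $n^\varepsilon$.

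## Introduction

Matrix completion relies on structure in the unknown matrix. Low rank is the usual choice, and convex optimisation recovers a low-rank matrix efficiently if it is incoherent and enough entries are sampled uniformly (Candès and Recht 2009). Separability is an attractive alternative, because it turns nonnegative matrix factorisation from an NP-hard problem (Vavasis 2009) into a tractable one (Arora et al. 2012).

Yu, Bian, and Tao (2016) brought separability to matrix completion. They select the basis by random coordinate projections, and then fill in the missing values by coordinate descent. Their guarantee covers the first step, under three conditions that do not include incoherence. We ask whether any algorithm can extend it to the second step. Since the observations need not determine the matrix, we grant the algorithm uniqueness as well.

Earlier hardness results do not settle this question. Low-rank completion is NP-hard (Peeters 1996), and hardness persists for approximate and incoherent variants (Hardt et al. 2014; Chawin and Haviv 2025). However, these reductions choose which entries are missing, and they do not promise uniqueness. Ganian et al. (2018) study parameterised algorithms over finite fields, and Kubjas and Metsälampi (2026) study the geometry of nonnegative completion, both for prescribed patterns. For random patterns, Even (2026) proves lower bounds for clustering that apply to low-degree polynomials.

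We obtain lower bounds against all algorithms from a worst-case hypothesis. The missing positions are independent of the matrix, and the completion is unique with high probability. To our knowledge, no such bound was known for separable completion. In particular, deleting about $\log\log n$ random entries from the whole matrix already rules out polynomial time.

The main difficulty is that a reduction must write down the observed entries without knowing the solution that they determine. We spread the solution over two blocks of the basis by a random linear map, in the spirit of coset coding (Ozarow and Wyner 1984). The map has slightly more outputs than the blocks have missing entries. This surplus gives uniqueness, but it is small enough to be guessed. To encode the solution we use convex polygons and a quadratic inequality, an idea from the hardness of norm maximisation (Knauer, König, and Werner 2015).

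The next section states the results. The following three give the construction, prove uniqueness and complete the reduction.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for an all-ones vector and $e_j$ for a standard basis vector. Inequalities between vectors or matrices are entrywise. The restriction of $f$ to a set $U$ of coordinates is $f_U$. A row of a matrix is identified with a linear form.

## Matrix Completion Model

**Definition 1 (Model).** A *model* of size $n$ and rank $r$ consists of a matrix $Z\in\mathbb R_+^{n\times r}$ of rank $r$ and a distribution $\pi$ on $\{f\in\mathbb R^r_+:\mathbf 1^Tf=1\}$. It generates an $n\times n$ matrix $X=Z[I\ \ F]$. A *completion* is a nonnegative matrix that agrees with the observed entries of $X$ and whose columns lie in the convex hull of at most $r$ of them.

The three conditions of Yu, Bian, and Tao are as follows.

**Condition 1 (Sampling).** Each entry is observed with probability $\rho$, independently of the other entries and of $X$. We call the observed set $\Omega$ and put $p=1-\rho$.

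**Condition 2 (Basis selection).** Let $p_i^*$ be the fraction of rows whose maximum is in column $i$, with ties going to the smallest index. Then $\sum_{i\le r}p_i^*=1$ and $\min_{i\le r}p_i^*\ge \frac{1-\rho}{\rho(n-r)}+\gamma$.

**Condition 3 (Weights).** The columns of $F$ are independent samples from $\pi$.

Fix a sufficiently large absolute constant $C_0$.

**Definition 2 (Admissibility).** Under Conditions 1 and 3, a model is *admissible* at ratio $\rho$ if

1. Condition 2 holds with $\gamma=1/(20r)$;
2. the entries of $X$ are integers in $[0,n^{C_0}]$;
3. with probability at least $0.99$, $X$ is the only completion.

An algorithm *recovers* the model if, given $r$, $\rho$ and the observed entries, it outputs $X$ with probability at least $1/2$.

The algorithm thus knows the basis indices $[r]$. Also, $\gamma$ is within a constant factor of its upper limit $1/r$.

The randomised Exponential Time Hypothesis (rETH) states that, for some $\epsilon>0$, no bounded-error algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\epsilon\nu})$.

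**Theorem 1 (Few Missing Entries).** *Assume rETH. There are constants $c,t_0>0$ with the following property. Let $t(n)$ be an integer function, computable in time $O(n)$, with $t_0\le t(n)\le n^c$ and $t(n+1)\le 2t(n)$ for large $n$. At ratio $\rho=1-t/n^2$, no randomised algorithm recovers all admissible models with $r\le n/12$ in time $O(n^{ct})$.*

**Theorem 2 (Fixed Sampling Ratio).** *Assume rETH. For every rational $\rho\in(0,1)$ and every $\varepsilon>0$, there is $c>0$ such that no randomised algorithm recovers all admissible models with $r\le n^\varepsilon$ in time $O(2^{n^c})$.*

**Remarks.** Theorem 1 is tight up to the constant in the exponent. With probability at least $0.9$, at most $10t$ entries are missing. One can try all their values and count the distinct extreme columns by linear programming. This recovers every admissible model in time $n^{O(t)}$.

A rank constraint alone behaves differently. With $\tau$ missing entries, Gaussian elimination using the fully observed rows and columns reduces it to a rank constraint on a matrix of size at most $2\tau\times2\tau$. Its feasibility is then decidable in time polynomial in the input, times a function of $\tau$.

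Both theorems apply to global minimisation of the objective of Yu, Bian, and Tao, since a zero of that objective is a completion. By rounding, they also apply to recovery with entrywise error below $1/2$.

## Construction

### The Source Problem

A *$(k,s)$-system* has variables $u_1,\dots,u_k\in[s]$ and a set of forbidden tuples $(\alpha,v,\beta,v')$. Each tuple excludes the event that $u_\alpha=v$ and $u_\beta=v'$. We allow $\alpha=\beta$.

**Proposition 1.** *Under rETH there is $\kappa\in(0,1)$ such that no algorithm solves every uniquely satisfiable 3-CNF with $L$ clauses in time $O(2^{\kappa L})$ with probability at least $1/2$. If $s\ge64$ and $s^k\ge2^{6L}$, such a formula reduces in time $\mathrm{poly}(k,s)$ to a $(k,s)$-system with exactly one solution.*

*Proof.* For each $\epsilon>0$, a 3-CNF on $\nu$ variables can be written, in time $2^{\epsilon\nu}\mathrm{poly}(\nu)$, as a disjunction of at most $2^{\epsilon\nu}$ 3-CNFs on the same variables with $O_\epsilon(\nu)$ clauses each (Impagliazzo, Paturi, and Zane 2001). If the original is uniquely satisfiable, so is one of these. Hence, if no $\kappa$ existed, Unique 3-SAT would be solvable in randomised time $O(2^{\epsilon\nu})$ for every $\epsilon>0$. The same would then hold for 3-SAT (Calabro et al. 2008).

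For the reduction, split the clauses into $k$ groups of at most $\lceil L/k\rceil$. The variables of a group have at most $8^{\lceil L/k\rceil}\le s$ assignments. Let $u_\alpha$ index the satisfying assignments of group $\alpha$, and forbid unused values and inconsistent pairs. ∎

### Parameters

Regime I will prove Theorem 1, and there we assume $t_0\le t\le n^{0.01}$. Regime II will prove Theorem 2, and there we may assume that $\varepsilon\le0.1$ is rational. A small rational $\delta\in(0,1)$ is chosen at the end. Throughout, $n$ is sufficiently large.

| | Regime I | Regime II |
|---|---|---|
| $N$ | $\lfloor n/60\rfloor$ | $\lfloor n^{\delta\varepsilon/30}\rfloor$ |
| $s$ | $\lfloor n^{1/10}\rfloor$ | $\lfloor n^{\varepsilon/10}\rfloor$ |
| $\ell$ | $3\lceil(1+2\delta)pN^2/3\rceil$ | $3\lfloor\min(p,\rho^2)N/12\rfloor$ |
| $q$ | $1$ | $\ell$ |
| $(g,d)$ | $(\ell,1)$ | $(\lceil(1+\delta)N\rceil,\lceil(p+2\delta)N\rceil)$ |
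| $(g',d')$ | $(1,\ell)$ | $(g,d)$ |

Put $k=\ell q/3$ and $H=s^2$. Then $k=\Theta(t)$ in Regime I and $k=\Theta_\rho(N^2)$ in Regime II. Fix a $(k,s)$-system with unique solution $u$.

We encode $u$ in matrices $A\in\mathbb Z^{g\times d}$ and $A'\in\mathbb Z^{g'\times d'}$. Divide the top-left $\ell\times q$ block of $A$ into $k$ vertical triples of consecutive entries, and put $(1,u_\alpha,u_\alpha^2)$ in triple $\alpha$. Put $(u_\alpha^2,-2u_\alpha,1)$ in the transposed position of $A'$. All other entries are zero. Let $j(\alpha)$ be the column of $A$ containing triple $\alpha$. We write $(x_1,x_2,x_3)_\alpha$ for the vector with these values in the three rows of that triple and zeros elsewhere.

Draw $P\in\{0,1\}^{g\times N}$, $Q\in\{0,1\}^{N\times d}$, $P'\in\{0,1\}^{g'\times N}$ and $Q'\in\{0,1\}^{N\times d'}$. The columns of $P,P'$ and the rows of $Q,Q'$ are independent uniform *nonzero* vectors. In Regime I, therefore, $Q=\mathbf 1$ and $P'=\mathbf 1^T$. Independently draw uniform $B,B'\in\{0,\dots,H-1\}^{N\times N}$, and set
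$$D=A-PBQ,\qquad D'=A'-P'B'Q'.$$
Let $J$ be the $d'\times g$ matrix with $J_{ii}=1$ for $i\le\ell$ and zeros elsewhere. Put $\Lambda=Q'JP$, whose entries lie in $[0,\ell]$.

### Probes and Tests

Let $K=\ell s^2$. A *probe* is a pair $(y,w)$ with $y\in\{0,e_1,\dots,e_d\}\subset\mathbb R^d$, where $w\in\mathbb R^{d'}$ is one of
$$0,\quad\mathbf 1,\quad e_1,\dots,e_{d'},\quad(2,2v+1,0)_\alpha,\quad K(1,v,v^2)_\alpha\qquad(\alpha\in[k],\ v\in[s]).$$
A *state* is a quadruple $(a,b,a',b')$ of vectors in $\mathbb R^N$. The *true state* of a probe is
$$a=Qy,\quad b=W\mathbf 1-Ba,\quad a'=Q'(JAy+w),\quad b'=W\mathbf 1-B'a'.$$
Here $W$ is a fixed power of $n$, large enough to make all true states nonnegative. The true state satisfies
$$a=Qy,\qquad a'+\Lambda b=Q'(JDy+w)+W\Lambda\mathbf 1.\tag{1}$$
For an arbitrary state, define
$$\xi=Dy+P(W\mathbf 1-b),\qquad \xi'=D'(J\xi+w)+P'(W\mathbf 1-b').$$
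The second equation of (1) says that $a'=Q'(J\xi+w)$. In the true state,
$$\xi=Ay,\qquad\xi'=A'(JAy+w).\tag{2}$$

Let $\mathcal C$ be the set of $(\bar u,x)$ with $1\le \bar u\le s$ and $x\ge(2v+1)\bar u-v(v+1)$ for all $v\in[s]$. It contains $(\bar u,\bar u^2)$ for every $\bar u\in[s]$. On $\mathcal C$ we have $x-\bar u^2\ge(\bar u-v)(v+1-\bar u)$ for $v=\lfloor\bar u\rfloor$. Thus $x\ge\bar u^2$, with equality only if $\bar u$ is an integer.

We attach the following tests to the probes.

1. On every probe, $\xi_i=0$ for $i>\ell$ and $\xi'_i=0$ for $i>q$. On $(e_j,0)$ with $j>q$, $\xi=0$. On $(0,e_j)$ with $j>\ell$, $\xi'=0$.
2. Whenever $y=0$, we require $\xi=0$ and $\mathbf 1^Tb\ge NW$. On $(0,0)$, also $\mathbf 1^Tb'\ge NW$.
3. For each $\alpha$, on $(e_{j(\alpha)},0)$, triple $\alpha$ of $\xi$ lies in $\{1\}\times\mathcal C$.
4. For each $\alpha$, on probes with $y=0$, the number $\xi'_{j(\alpha)}$ equals $1$ when $w=(0,0,1)_\alpha$, lies in $[-2s,-2]$ when $w=(0,1,0)_\alpha$, and is at least $-2v(v+1)$ when $w=(2,2v+1,0)_\alpha$.
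5. On $(e_j,0)$ with $j\le q$, $\xi'_j\le0$.
6. For each forbidden $(\alpha,v,\beta,v')$, on $(e_{j(\alpha)},K(1,v',v'^2)_\beta)$,
$$K\langle(v^2,-2v,1)_\alpha,\xi\rangle+\xi'_{j(\beta)}\ge K.$$

If (2) holds for matrices encoding any assignment $u\in[s]^k$, the left side of Test 6 equals
$$K(u_\alpha-v)^2+K(u_\beta-v')^2+(A'JA)_{j(\beta),j(\alpha)}.$$
The last term is a sum of $\ell/3$ squares, each below $s^2$, so it lies in $[0,K)$. Hence Test 6 holds exactly when the assignment solves the system. The true states pass the other tests by direct substitution.

Write all tests as $h$ inequalities $\phi_i(b,b')+\psi_i\ge0$, each belonging to one probe, with $\phi_i$ linear and all coefficients integers. There are $O(dks)$ probes, and $h=O(k^2s^2)$. The coefficients depend only on the system and on $P,P',D,D'$.

### The Separable Matrix

Let $r=3+h+4N$. Then $r\le n/12$ in both regimes, and $r\le n^\varepsilon$ in Regime II. Split $[r]$ into consecutive blocks $O,T,V,V',U,U'$ of sizes $3,h,N,N,N,N$. Put $\lambda=1/(2N\ell)$.

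**Rows:** The $2N$ *hidden rows* are the coordinates of
$$Bf_U+\lambda f_V\qquad\text{and}\qquad B'f_{U'}+f_{V'}.$$
We call their $2N$ nonzero coefficients on $V\cup V'$ the *diagonal entries*. Let $\mathcal L$ be the span of

- the $2N$ *index forms*, which are the coordinates of $f_U$ and $f_{U'}+\lambda\Lambda f_V$;
- the $h$ *test forms* $(f_T)_i-\phi_i(\lambda f_V,f_{V'})$;
- the three *moment forms* $\sum_i f_i$, $\sum_i if_i$ and $\sum_i i^2f_i$.

Let $\omega$ be $\sum_i f_i$ minus the sum of the index forms. Its coefficients vanish on $U\cup U'$ and lie in $[1/2,1]$ elsewhere. From each test or moment form $z$, subtract a combination of index forms to get a form $\tilde z$ vanishing on $U\cup U'$. Let $\Gamma$ be a fixed power of $n$ that makes all coefficients of $\Gamma\omega\pm\tilde z$ nonnegative. The *plain rows* are of two kinds:

- (R1) the index forms and the forms $\Gamma\omega\pm\tilde z$;
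- (R2) for each $j\in[r]$, the three forms whose $i$-th coefficients are $(i-j)^2$, $r^2-(i-j)^2$ and $(i-j)(i-j-1)$.

There are at most $5r$ plain rows, all nonnegative and in $\mathcal L$. The rows (R1) span $\mathcal L$, and each has at most one nonzero coefficient on $U\cup U'$. Moreover, $\sum_i f_i$ is a combination of all the rows (R1) with positive weights.

The matrix $Z$ contains each hidden row once. Its other $n-2N$ rows run cyclically through the plain rows, so each plain row has at least $\max\{2,n/(10r)\}$ copies.

**Columns:** For a small $\eta>0$, define the *state of* $f\in\mathbb R^r$ as
$$(a,b,a',b')=\eta^{-1}(f_U,\lambda f_V,f_{U'},f_{V'}).$$
Each probe has a *probe vector* $f$ whose state is its true state. We set
$$(f_T)_i=\eta\,\phi_i(b,b')+\eta\cdot\begin{cases}\psi_i&\text{if inequality }i\text{ belongs to this probe},\\ W\|\phi_i\|_1&\text{otherwise.}\end{cases}$$
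These numbers are nonnegative. We choose $f_O$ so that $f$ has the same three moments as $(e_1+e_2+e_3)/3$. If $1/\eta$ is a large enough fixed power of $n$, then $f_O>0$, so $f$ lies in the simplex.

The *edge vectors* are $(2e_j+e_{j+1})/3$ and $(e_j+2e_{j+1})/3$ for $1\le j<r-2N$. The *type* of a non-basis column is the probe or edge vector that generates it. In Regime I, $\pi$ gives each probe probability $1/\lceil n^{2/3}\rceil$ and gives the remainder to $(2e_1+e_2)/3$. In Regime II, $\pi$ is uniform over all types.

**Proposition 2.** *After $Z$ is multiplied by $6/(\lambda\eta)$, the pair $(Z,\pi)$ is a model of rank $r$ satisfying parts 1 and 2 of Definition 2. All entries of $X$ outside the blocks $B,B'$ are computable in polynomial time from the system, the matrices $P,Q,P',Q',D,D'$ and the column types.*

*Proof.* If $Zf=0$, the blocks $f_U,f_V,f_{U'},f_{V'},f_T,f_O$ vanish in that order. So $Z$ has rank $r$.

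Every row maximum is attained in a basis column. The row $r^2-(i-j)^2$ has its only maximum in column $j$, so $p_j^*\ge1/(10r)$. In both regimes $\frac{1-\rho}{\rho(n-r)}\le\frac1{20r}$, which gives part 1. Entries of $Z$ are polynomially bounded multiples of $\lambda$, and entries of $F$ are multiples of $\eta/6$. This gives part 2.

The last claim is immediate for basis columns and for edge columns, which have no weight on $U\cup U'$. On a probe vector, every hidden row takes the value $\eta W$. The index forms are given by (1), and the test and moment forms take the values prescribed above. ∎

From now on we suppress the scaling factor.

## Uniqueness of the Completion

### Typical Sampling Patterns

Let $\tau$ be the number of missing entries in $B$ and $B'$ together, and let $M=gd+g'd'$. We use a constant $C_1\ge1$ with $M\le C_1k$. It equals $19$ in Regime I and depends only on $\rho$ in Regime II.

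A draw of $P,Q,P',Q'$, the types and $\Omega$ is *good* if it has the following properties.

- (G1) Every probe occurs. For every plain row and any three columns, some copy of the row is observed in all three.
- (G2) The map $(\Delta,\Delta')\mapsto(P\Delta Q,P'\Delta'Q')$ is injective on pairs supported on the missing positions of $B,B'$. Also, $M-\tau\le C_1\delta k$.

In Regime I we also require:

- (G3) No two missing entries share a row or column, and every plain row has a fully observed copy. Probe columns, columns in $O\cup T$ and diagonal entries are fully observed.

In Regime II, let $\bar P,\bar P'$ be the last $g-\ell$ rows of $P,P'$. We require instead:

- (G4) Every row of $X$ is observed in some column of each type.
- (G5) $P$ is injective. For any two columns of $X$, take the hidden rows of the first group that are missing in at least one of them. The corresponding columns of $\bar P$ are linearly independent. The same holds for the second group and $\bar P'$.
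- (G6) For every row of $X$, the rows of $Q$ indexed by its missing positions in $U$ are linearly independent. The same holds for $Q'$ and $U'$.

**Proposition 3.** *If $t_0$ is large enough in terms of $\delta$, and $n$ is large, a draw is good with probability at least $0.999$.*

*Proof.* A subspace of dimension $i$ projects injectively onto some $i$ coordinates, so it contains at most $2^i$ zero-one vectors. Restrict $j$ independent uniform nonzero zero-one vectors to $m$ fixed coordinates. Each restriction takes any given value with probability at most $2^{1-m}$. Exposing them one at a time gives
$$\Pr(\text{linear dependence})\le2^{j+1-m}.\tag{3}$$

*Regime I.* Every probe occurs with probability $1-o(1)$, simultaneously. With probability $1-O(t^2/n)$, no two missing entries share a row or column, and no plain row has both of its first two copies hit. The expected number of positions that (G3) requires to be observed is $O(n^{1.45})$, and each is missing with probability $t/n^2$. So (G1) and (G3) hold with probability $1-o(1)$.

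Put $\mu=pN^2=\Theta(t)$. By Chebyshev's inequality, each of $B,B'$ has between $(1-\delta)\mu$ and $(1+\delta)\mu$ missing entries, except with probability $2/(\delta^2\mu)$. When they lie in distinct rows and columns, injectivity in (G2) asks that the corresponding columns of $P$, and the corresponding rows of $Q'$, be independent. By (3), this fails with probability at most $2^{2-\delta\mu}$. Finally, $M=6k$ and $M-\tau\le6\delta\mu+6\le19\delta k$ for large $t_0$.

*Regime II.* Each plain row has at least $\sqrt n$ copies, and with probability $1-o(1)$ so does each type. A union bound gives (G1) and (G4). By Hoeffding's inequality, the following hold with probability $1-o(1)$:

- every row has at most $(p+\delta)N$ missing positions in each of $U,U'$;
- any two columns are both observed in at least $\rho^2N/2\ge\ell$ rows of each hidden group;
- $\tau\ge2(p-\delta)N^2$.

By (3), each of the $O(n^2)$ independence requirements in (G5) and (G6) then fails with probability at most $2^{1-\delta N}$, as does injectivity of $P'$. Injectivity of $P,P'$ and (G6) give the first part of (G2). The second follows from $M-\tau\le13\delta N^2$. ∎

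### Rigidity

**Proposition 4.** *For a good draw and any $B,B'$, the only completion is $X$.*

*Proof.* Let $\hat X$ be a completion.

**The basis:** Fix $j\in[r]$ and write column $j$ of $\hat X$ as a convex combination of its basis columns. The row $(i-j)^2$ of $X$ is zero in column $j$ and positive in any other column $j'$. By (G1), some copy is observed in both. Since $\hat X\ge0$, column $j'$ has weight zero. Thus $j$ is a basis index, and we can write $\hat X=\hat Z[I\ \ \hat F]$. Below, $f$ and $\hat f$ denote corresponding columns of $F$ and $\hat F$.

**Edge columns:** Let $f$ be an edge vector on $\{j,j+1\}$. The same argument with the row $(i-j)(i-j-1)$ shows that $\hat f$ is supported on $\{j,j+1\}$. A copy of $(i-j)^2$ observed in all three columns then gives $\hat f=f$.

In Regime II, (G4) now gives two independent equations for the entries in columns $j,j+1$ of each row. So, in that regime, $\hat Z=Z$ outside the columns $U\cup U'$.

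**Forms in $\mathcal L$:** We claim that
$$z(\hat f)=z(f)\qquad\text{for all }z\in\mathcal L.\tag{4}$$
In Regime I this follows from the fully observed copies. In Regime II, take $z$ of kind (R1). Choose a copy that is observed in the given column and at its nonzero position in $U\cup U'$, if it has one. The corresponding row $\hat z$ of $\hat Z$ satisfies $\hat z\ge z$. Hence $z(f)=\hat z(\hat f)\ge z(\hat f)$. A positive combination of all these inequalities reads $1\ge1$, so all are equalities. This proves (4).

In a probe column, (4) and $\hat f\ge0$ imply that the state of $\hat f$ satisfies (1) and passes the tests of that probe. In the rest of the proof, $a,b,a',b',\xi,\xi'$ refer to this state.

**Hidden rows:** Let $\hat B,\hat B'$ be the blocks of $\hat Z$ in the positions of $B,B'$. The diagonal entries of $\hat Z$ are correct in both regimes. All remaining coefficients of the true hidden rows are zero. In a probe column we therefore have
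$$\hat Ba+b+E\hat f=W\mathbf 1+\zeta,\qquad \hat B'a'+b'+E'\hat f=W\mathbf 1+\zeta'.\tag{5}$$
Here $E,E'\ge0$ contain the entries that replaced those zeros, divided by $\eta$. The vectors $\zeta,\zeta'$ are supported on the missing positions of this column. The matrix $E$ vanishes on $O\cup T\cup U$, and $E'$ vanishes on $O\cup T\cup U'$. In Regime I, $\zeta=\zeta'=0$. In Regime II, $E$ and $E'$ vanish on $V\cup V'$.

If $y=0$, then $a=0$, and Test 2 gives $b=W\mathbf 1$. In Regime I this is because $b\le W\mathbf 1$. In Regime II it is because $\xi=0$ and $P$ is injective. It follows that $a'=Q'w$.

In Regime I, the probe $(0,0)$ likewise has $b'=W\mathbf 1$. Its $\hat f$ is positive on $V\cup V'$, so (5) shows that $E,E'$ vanish there in this regime too.

The probe $(0,\mathbf 1)$ has $a'>0$ and $E\hat f=\zeta$. Every row is observed in some column of this type, so $E$ vanishes on $U'$. Thus, in both regimes,
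$$E=0,\qquad E'\hat f=Ga\quad\text{for a fixed matrix }G\ge0.$$

In Regime II, compare two columns of one probe. They have the same $a$. By (5) and Test 1, $\bar P$ annihilates the difference of their vectors $\zeta$, so these agree by (G5). All columns of the probe therefore share one $\zeta$, which is zero by (G4). They then share $b$, $\xi$ and $a'$, and the same argument with $\bar P'$ gives $\zeta'=0$.

**Decoding:** Put $\hat A=D+P\hat BQ$ and $\hat A'=D'+P'\hat B'Q'$. Equations (1) and (5) now yield
$$\xi=\hat Ay,\qquad\xi'=\hat A'(J\hat Ay+w)+P'GQy.$$
By Test 1, $\hat A$ and $\hat A'$ vanish outside their top-left blocks. By Tests 3 and 4, their triples are $(1,\hat u_\alpha,x_\alpha)$ and $(x'_\alpha,-2\hat u'_\alpha,1)$, where $(\hat u_\alpha,x_\alpha)$ and $(\hat u'_\alpha,x'_\alpha)$ lie in $\mathcal C$. Test 5 becomes
$$\sum_{\alpha:\,j(\alpha)=j}\Big[(x_\alpha-\hat u_\alpha^2)+\big(x'_\alpha-(\hat u'_\alpha)^2\big)+(\hat u_\alpha-\hat u'_\alpha)^2\Big]+(P'GQ)_{jj}\le0.$$
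Every term is nonnegative, so every term is zero. Hence $\hat A,\hat A'$ encode one assignment $\hat u\in[s]^k$.

In Regime I we also obtain $\mathbf 1^TG\mathbf 1=0$, so $G=0$. In Regime II, Test 1 gives $\bar P'GQ=0$. A positive entry $G_{ij}$ would lie at a missing position, so column $i$ of $\bar P'$ would be nonzero by (G5). Row $j$ of $Q$ is nonzero too, which contradicts $\bar P'GQ=0$ by nonnegativity. Again $G=0$.

Test 6 now says that $\hat u$ solves the system, so $\hat u=u$. Therefore $\hat A=A$ and $\hat A'=A'$, and (G2) gives $\hat B=B$ and $\hat B'=B'$.

**Remaining entries:** By (4) and (5), $Z\hat f=Zf$ in each probe column. Since $Z$ has rank $r$, we have $\hat F=F$. A row $\Delta$ of $\hat Z-Z$ is supported on missing positions, and $\Delta f=0$ for each column observed in that row.

In Regime I, $\Delta$ has at most one nonzero entry, and it lies in $V\cup V'\cup U\cup U'$. Each such coordinate is positive in one of the probe vectors $(0,0)$, $(0,\mathbf 1)$ and $(e_1,0)$. So $\Delta=0$.

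In Regime II, $\Delta$ is supported on $U\cup U'$. By (G4), the probes $(0,e_j)$ give $\Delta_{U'}Q'=0$, so $\Delta_{U'}=0$ by (G6). The probes $(e_j,0)$ then give $\Delta_UQ=0$, so $\Delta_U=0$.

Hence $\hat Z=Z$ and $\hat X=X$. ∎

**Remarks.** The plain rows span $r-2N$ dimensions, so arbitrary changes to the hidden rows of $X$ keep its rank at most $r$. On these instances, separability therefore determines entries that rank leaves free. The instances are also coherent, since each hidden row is independent of all other rows.

## Simulation of the Observations

Suppose that an algorithm $\mathcal A$ recovers the admissible models of the regime in time $\mathcal T(n)$. Split $B=B_{\rm obs}+B_{\rm mis}$ according to $\Omega$, and split $B'$ likewise. Define
$$R=(R_1,R_2)=(A-PB_{\rm mis}Q,\ A'-P'B'_{\rm mis}Q')\in\mathbb Z^M.$$
Then
$$D=R_1-PB_{\rm obs}Q,\qquad D'=R_2-P'B'_{\rm obs}Q'.\tag{6}$$
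By Proposition 2, the observations depend on the solution only through $R$. Algorithm 1 guesses $R$.

**Algorithm 1** Solving a System by Completion

```
Input: a (k,s)-system with a unique solution
1. Draw P, Q, P', Q', the types, Ω, B_obs and B'_obs.
2. Draw R uniformly from the integer points of [-(M+1)H, (M+1)H]^M.
3. Compute D, D' by (6), and the observed entries by Proposition 2.
4. Run the completion algorithm up to its time bound.
5. Read B from its output, and read u from D + PBQ.
6. Return u if it solves the system.
```

**Proposition 5.** *Algorithm 1 succeeds with probability at least $1/(3\Xi)$, where $\Xi=(5M)^MH^{C_1\delta k}$.*

*Proof.* First consider the true experiment, in which $D,D'$ are computed from $u$. Given $P,Q,P',Q',B,B'$, the model is fixed, and the types and $\Omega$ obey Conditions 1 and 3. By Proposition 3 and Markov's inequality, with probability at least $0.9$ the conditional probability of a good draw is at least $0.99$. The model is then admissible by Propositions 2 and 4. So, with probability at least $0.45-0.001>1/3$, the draw is good and $\mathcal A$ outputs $X$.

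Let $\sigma$ denote the data drawn in line 1. It has the same law in the true experiment and in Algorithm 1, and it determines whether the draw is good. Fix a good $\sigma$. By (G2), $\tau\le M$, and the true $R$ is uniform on a set of $H^\tau$ points. These points lie in the box of line 2, which has at most $(5MH)^M$ integer points. Each therefore receives at least a fraction
$$H^\tau/(5MH)^M\ge1/\Xi$$
of its true probability. Given $(\sigma,R)$, both experiments give $\mathcal A$ the same input. When $\mathcal A$ outputs $X$, line 5 finds $u$. Summing over good $\sigma$ and these $R$ proves the claim. ∎

*Proof of Theorems 1 and 2.* Take $\kappa$ from Proposition 1, decreased if necessary to be rational, and set $\delta=\kappa/(100C_1)$. One run of Algorithm 1 takes time $O(\mathcal T(n)+n^{C_2})$ for an absolute constant $C_2$. We claim that the constants in the theorems can be chosen so that their time bounds give
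$$5C_1k\le s^\delta,\qquad\mathcal T(n)+n^{C_2}=O(s^{0.01\kappa k}).\tag{7}$$
In Regime I, $k=\Theta(t)$ and $\log s=\Theta(\log n)$ with absolute constants. So (7) holds for $\mathcal T(n)=O(n^{ct})$ and $t_0\le t\le n^c$, once $c$ is small and $t_0$ is large. In Regime II, $k=\Theta(n^{\delta\varepsilon/15})$ and $s^\delta=\Theta(n^{\delta\varepsilon/10})$. So (7) holds for $\mathcal T(n)=O(2^{n^c})$ with $c=\delta\varepsilon/30$.

By (7), $\Xi\le s^{3C_1\delta k}=s^{0.03\kappa k}$. Repeating Algorithm 1 $\lceil3\Xi\rceil$ times solves the system with probability at least $1-1/e$, in time $O(s^{0.04\kappa k})$.

Now take a uniquely satisfiable formula with $L$ clauses, where $L$ is large. Choose the least sufficiently large $n$ with $k\log_2s\ge6L$. This search takes polynomial time in $n$, which we include in $n^{C_2}$. Since $k\log_2s$ grows by a factor of at most $4$ from one $n$ to the next, $s^k\le2^{24L}$. The reduction in Proposition 1 therefore solves the formula in time $O(2^{0.96\kappa L})$, contrary to the choice of $\kappa$. ∎

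## Conclusions

Under rETH, the guarantee of Yu, Bian, and Tao for basis selection cannot be extended to efficient exact completion under the same conditions, even with uniqueness added. When few entries are missing, exhaustive search has the right exponent up to a constant factor. Our bounds are worst-case over admissible models, and the hard instances are coherent. They do not exclude efficient recovery to small relative Frobenius error, or exact recovery under further assumptions on the basis and the weights.
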